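# Two Clusters or Many: Lower Bounds for Approximating the Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given n points in d-dimensional Euclidean space, we wish to cover them with as few unit balls as possible. Feder and Greene showed that, for fixed d, a nearly optimal number of balls can be found in near-linear time if the balls may be slightly enlarged. We show that without enlargement even a very crude approximation is expensive.

Under the Exponential Time Hypothesis, for every integer β ≥ 2, an O(n^E) time algorithm that distinguishes sets covered by two balls from sets needing more than 2β balls must have E = Ω(d/(β² log⁵ β)). Thus every constant approximation factor requires an exponent at least linear in d, and an exponent independent of d forces a factor of Ω(√d / log^{5/2} d).

We also give a factor β algorithm for every β ≥ 32. For each such constant β, it shows that the lower bound on the exponent is tight up to a constant factor when two balls suffice, and up to a factor of O(log d) in general.

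## 1. Introduction

A clustering algorithm can compromise on the size of its clusters or on their number. When the size is dictated by the application, as with the range of a transmitter, only the second compromise is available. This paper asks how much running time that compromise can save.

Let **S** be a set of n points with rational coordinates in R^d, and let opt(**S**) be the least number of closed Euclidean unit balls, with arbitrary centers, that cover **S**. This is the *central L₂ clustering problem* with fixed cluster size. An algorithm has *factor β* if it finds a cover with at most β·opt(**S**) balls. It has *exponent E* if it runs in time O(n^E). The hidden constant may depend on d and β, and we ignore factors polynomial in the bit length of a coordinate.

Hochbaum and Maass [HM85] and Feder and Greene [FG88] obtained every factor greater than 1, with exponents at least exponential in d. Feder and Greene also gave two ways to avoid a large exponent. For squares in the plane they reached factor 2 in O(n log k) time, where k is the number of clusters. In any fixed dimension they reached any factor greater than 1 in O(n log n) time, by letting the clusters grow slightly. One might therefore hope that a sufficiently generous constant factor allows near-linear time in every fixed dimension, with no growth of the clusters.

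The earlier lower bounds known to us leave this possibility open. Megiddo [Me90] showed that deciding whether two balls suffice is NP-hard when d is part of the input. The closest result to ours is due to Cabello, Giannopoulos, Knauer, Marx and Rote [CGKMR11]. They proved that this decision problem is W[1]-hard with parameter d, and has no n^{o(d)} algorithm under the Exponential Time Hypothesis (ETH). Their gap is between two balls and three, so it concerns factors below 3/2. Recent bounds of Blank et al. [BBC+26] concern exactly k balls, and those of Cáceres, Kisfaludi-Bak and Odak [CKO26] concern factors tending to 1. A gap between two and any constant is known for learning intersections of halfspaces [KS08], but there the dimension grows with the input.

We widen the gap from two against three to two against any number. Under ETH, factor β requires exponent Ω(d/(β² log⁵ β)). In particular, no family of O(n log k) time algorithms, one for each dimension, can achieve a factor o(√d / log^{5/2} d). The reduction is deterministic, starts from the exact clique problem, and uses no PCP theorem. In the other direction, we achieve each factor β ≥ 32 with exponent O(1 + (d/β) log(2 + d/β)).

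Our hard instances lie just outside the unit sphere. Two balls displaced in opposite directions cover all of such an instance except the points near one hyperplane through the origin. Any collection of balls misses the points orthogonal to all of its centers. We therefore need a set of vectors that either avoids some hyperplane or comes close to every subspace of small codimension. We first build such a set over a finite field, where the question is a gap version of the critical problem of Crapo and Rota [CR70].

Section 2 collects properties of a family of linear sketches. Section 3 gives the reduction over a finite field, and Section 4 transfers it to Euclidean space and derives the lower bounds. Section 5 presents the algorithm. Logarithms are binary.

## 2. Sketches of a Subspace

Fix integers K, J ≥ 2, and put

λ = log(2J),  L = ⌈4Kλ/J⌉,  s = ⌊2λ²⌋.

Identify a vector a = (a₁, …, a_K) with the polynomial P(t) = Σ aᵢ t^{i−1}. For 1 ≤ l ≤ L, the l-th *sketch* of a is

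A_l a = (P(l), P′(l), …, P^{(2J−1)}(l)).

Each A_l is a matrix of nonnegative integers. In this section we read it modulo a prime p > max(K, L).

The first lemma and its proof are the subspace design construction of Guruswami and Kopparty [GK16].

**Lemma 1** *If W ⊆ F_p^K is a subspace of dimension w ≤ J, then the average over l of dim(W ∩ ker A_l) is at most w/(4λ).*

**Proof.** Assume w ≥ 1 and consider the Wronskian of a basis of W. A change of basis multiplies it by a nonzero scalar. For a monic basis with distinct degrees, its leading coefficient is the Vandermonde determinant of those degrees, which is nonzero because p > K. So the Wronskian is a nonzero polynomial of degree less than wK.

Let w_l = dim(W ∩ ker A_l), and choose a basis with w_l members in ker A_l. These members are divisible by (t−l)^{2J}, so their derivatives of order below w are divisible by (t−l)^J. The Wronskian therefore vanishes at l to order at least Jw_l. Hence Σ w_l ≤ wK/J ≤ wL/(4λ). □

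Next we replace dimension by Shannon entropy H. The result is a discrete Brascamp–Lieb inequality (see [CDKSY13]). Its use with subspace designs is due to Brakensiek, Chen, Dhar and Zhang [BCDZ25]. We include a proof by the standard device of adding two copies of an extremal distribution.

**Lemma 2** *If X is a random vector in a subspace V ⊆ F_p^K of dimension at most J, then the average over l of H(X | A_l X) is at most H(X)/(4λ).*

**Proof.** Let Φ(X) be that average minus H(X)/(4λ). Among the distributions on V that maximize Φ, take one of largest entropy; it exists by compactness. Let X and X′ be independent with this distribution, and put Z = X + X′. The chain rule gives

2H(X) = H(Z) + H(X | Z),

2H(X | A_l X) = H(Z, X | A_l X, A_l X′) ≤ H(Z | A_l Z) + H(X | A_l X, Z).

So 2Φ(X) is at most Φ(Z) plus the mean of Φ over the conditional distributions of X given Z. That mean is at most Φ(X), so Z is also a maximizer.

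By our choice of X we now have H(Z) ≤ H(X) = H(Z | X′), so Z is independent of X′. This means that the distribution of X is invariant under translation by differences of points in its support. It is therefore uniform on a coset of a subspace W ⊆ V. Then H(X) = dim W · log p and H(X | A_l X) = dim(W ∩ ker A_l) · log p. Lemma 1 gives Φ(X) ≤ 0. □

We can now show that a few sketches, each restricted to a short list of values, leave only a few vectors of V. The first stage of the proof follows the pruning idea of Kopparty, Ron-Zewi, Saraf and Wootters [KRSW18].

**Lemma 3** *Let V ⊆ F_p^K have dimension at most J, and let Λ₁, …, Λ_L be sets of at most J vectors each. One can choose at most s indices l so that at most 4J vectors a ∈ V satisfy A_l a ∈ Λ_l for all chosen l.*

**Proof.** Call such vectors *survivors*. By Lemma 1, we can always choose an index that divides by at least 4 the dimension of the common kernel in V of the chosen sketches. After at most λ choices that kernel is zero. A survivor is then determined by its chosen sketches, so there are at most J^λ ≤ 2^{λ²} survivors.

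Suppose that there are 2^x > 4J survivors, so that x > λ + 1, and let X be uniform on them. If choosing l would keep more than half of them, then conditioning on the event A_l X ∈ Λ_l gives

H(X | A_l X) > ½ (x − 1 − log J) = (x − λ)/2 ≥ x/(4λ).

By Lemma 2 this cannot hold for every l. So some choice halves the number of survivors, and at most λ² further choices suffice. □

## 3. Hardness over a Finite Field

Let **G** be a simple graph on the vertices 1, …, N, in which we seek a clique of size K. We assume that N exceeds a suitable computable function of K and J. This can be arranged by adding isolated vertices. Choose a prime p with

N^{4Js+8J} < p ≤ 2N^{4Js+8J}.

A proposed clique is recorded in *registers*. The *primary* registers are:

- a single register e;
- registers a₁, …, a_K, for the vertices of the clique;
- for each l ≤ L, a block z_l of J registers.

Their number is d₀ = 1 + K + LJ.

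For each row (α₁, …, α_K) of each A_l we add K *derived* registers t₁, …, t_K, meant to hold partial sums. They are subject to the *chain equations*

tᵢ − t_{i−1} − αᵢaᵢ = 0  (1 ≤ i ≤ K, with t₀ = 0).

Let b_l be the block of the 2J final sums belonging to A_l. When all chain equations hold, b_l = A_l a.

Let m be the total number of registers. Let F be the m × d₀ integer matrix that extends values of the primary registers to all registers by the chain equations. Both m and F depend only on K and J. We take N ≥ 100m², and also larger than every row sum of F.

A *test* selects at most s indices l, at most 8J indices i, and at most J chain equations. Its *view* of a vector in F_p^m lists e, the selected blocks b_l and z_l, the selected aᵢ, and the left sides of the selected equations. The view is a linear function of at most

σ = 1 + 3Js + 11J

registers. A list of values for the view is *acceptable* if:

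1. e = 1, and the left sides of the selected equations are 0;
2. the selected aᵢ are pairwise adjacent vertices of **G**;
3. for each selected l, the entries of b_l lie in {0, …, N²−1}, and z_l = (x, x², …, x^J) modulo p, where x is the integer whose digits in base N² are b_l.

Each test has at most N^{4Js+8J} < p acceptable views.

For each test, take all linear combinations of the entries of its view that are nonzero on every acceptable view. Each combination is a linear function of the registers, and so a vector in F_p^m with at most σ nonzero entries. Let **U** be the set of all these vectors.

**Lemma 4** *If **G** has a K-clique, there is y ∈ {0, …, p−1}^{d₀} such that u·Fy ≠ 0 modulo p for all u ∈ **U**. Otherwise, every subspace Y ⊆ F_p^m of dimension at most J is orthogonal to some u ∈ **U**.*

**Proof.** Given a clique, put its vertices in a and set e = 1. The entries of each A_l a lie in {0, …, N²−1}, so we can define every z_l by rule 3. All views of Fy are then acceptable, which proves the first statement.

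Now suppose that there is no K-clique. We construct a test that accepts no vector of Y.

First, select chain equations one at a time, each lowering the dimension of the set of solutions in Y. After at most J selections, the remaining subspace Y₀ satisfies all the chain equations. Let V be its projection on the registers a.

Second, let Λ_l be the set of values of b_l among those vectors of Y₀ that have e = 1 and obey rule 3 for l. Different values of b_l give different integers x < p. Any J+1 vectors (1, x, …, x^J) with different x are linearly independent, so |Λ_l| ≤ J. Select the indices l provided by Lemma 3.

Third, none of the at most 4J survivors a is a clique. Each therefore has two positions i ≠ i′ for which aᵢ and a_{i′} are not a pair of adjacent vertices. Select both positions, for every survivor.

A vector of Y with an acceptable view would lie in Y₀ by rule 1, project to a survivor by rule 3, and then violate rule 2. So the views of Y form a subspace Y′ containing no acceptable view.

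A uniformly random linear function vanishing on Y′ vanishes on any given acceptable view with probability 1/p. There are fewer than p acceptable views, so some such function vanishes on none of them. It gives the required u. □

## 4. Lower Bounds on the Exponent

Fix an integer β ≥ 2, and carry out the construction of Section 3 with J = 34β. Call v ∈ Z^m a *lift* if it has at most σ + J nonzero entries, each of absolute value at most p³, and its residue modulo p belongs to **U**.

The next lemma passes from subspaces over F_p to real centers. It uses the maximal dissociated set argument of additive combinatorics.

**Lemma 5** *Suppose that **G** has no K-clique. For any c₁, …, c_{2β} ∈ R^{d₀} of norm at most 3, there is a lift v with |v·Fc_j| ≤ p^{−11} for all j.*

**Proof.** Call a nonzero vector r ∈ Z^m a *relation* if all its entries have absolute value less than p and |r·Fc_j| ≤ p^{−13} for all j. Let I be a maximal set of registers that contains the support of no relation.

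Every entry of Fc_j has absolute value at most p². Hence the map r ↦ (r·Fc_j)_j sends {0, …, p−1}^I into a cube of side p⁴ in R^{2β}. Divide this cube into p^{34β} cells of side p^{−13}. Two vectors sent to the same cell would differ by a relation, so |I| ≤ 34β = J.

By maximality, each register i ∉ I has a relation r^{(i)} supported on I ∪ {i}. Its i-th entry is nonzero, and so is nonzero modulo p. These relations are therefore linearly independent over F_p, and their orthogonal complement Y has dimension |I| ≤ J.

By Lemma 4, some u ∈ **U** is orthogonal to Y. Thus u is the residue of an integer vector

v = Σ_{i∉I} kᵢ r^{(i)},  with 0 ≤ kᵢ < p.

Comparing i-th entries shows that kᵢ = 0 whenever uᵢ = 0. So v is supported on I together with the support of u. Its entries have absolute value at most mp² ≤ p³, so it is a lift. Finally, |v·Fc_j| ≤ mp·p^{−13} ≤ p^{−11}. □

**Theorem 1** *Let K, β ≥ 2 be integers. From a graph **G** on N vertices, with N at least a computable function of K and β, one can construct in time N^{O(β² log⁴ β)} a set **S** of rational points in dimension O(K log β + β) such that:*

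*(a) if **G** has a K-clique, then opt(**S**) ≤ 2;*

*(b) otherwise, opt(**S**) > 2β.*

**Proof.** For each lift v, form the integer vector g = Fᵀv. Its norm is at most p⁵.

If **G** has a K-clique, then the vector y of Lemma 4 has |g·y| ≥ 1 for every such g, since g·y is an integer not divisible by p. So if some g is zero there is no clique, and we output 2β+1 widely separated points.

Otherwise put τ = p^{−10}. For each g, find by bisection a positive rational ρ with O(log p) bits such that

1 + τ/|g| ≤ ρ²|g|² ≤ 1 + 3τ/(2|g|),

and put the point ρg in **S**. Note that 1/|g| ≤ ρ ≤ 2/|g|.

For (a), use the two centers ±τy. We have |y| ≤ p². Choosing the sign to agree with that of g·y gives

|ρg ∓ τy|² ≤ 1 + 3τ/(2|g|) − 2τ/|g| + τ²p⁴ ≤ 1,

because τp⁴ = p^{−6} ≤ 1/(2|g|).

For (b), consider any 2β centers c_j. The points of **S** have norm at most 2, so we may assume that the centers have norm at most 3. Lemma 5 supplies a vector g with |g·c_j| ≤ p^{−11} < τ/4 for all j. Then

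|ρg − c_j|² ≥ 1 + τ/|g| − 4|g·c_j|/|g| > 1

for all j, so the point ρg is uncovered.

The dimension is d₀ ≤ 1 + K + 4Kλ + J. The prime, the tests, their acceptable views, the set **U** and the lifts can all be found by enumeration in time p^{O(σ)}. This is N^{O(J²s²)} = N^{O(β² log⁴ β)}. □

The size of **S** is bounded by a power of N that does not depend on K, while the dimension is only linear in K. Together these facts give the main result.

**Theorem 2** *Assume ETH. There is a constant c > 0 such that, for all integers d ≥ 1 and β ≥ 2, any algorithm of exponent E ≥ 1 that distinguishes opt(**S**) ≤ 2 from opt(**S**) > 2β in R^d has*

E ≥ c·d / (β² log⁵ β).

*In particular, this bound holds for every algorithm with factor β.*

**Proof.** ETH implies that, for some δ₀ > 0, 3-colorability of graphs on ν vertices cannot be decided in time O(2^{δ₀ν}) [IPZ01]. Split the vertices into K nearly equal groups, and join compatible proper colorings of different groups. This standard reduction gives a K-clique instance with at most K·3^{⌈ν/K⌉} vertices. Hence there are constants δ > 0 and K₀ such that, for each fixed K ≥ K₀, the K-clique problem has no O(N^{δK}) algorithm.

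If d is at most a large constant times β² log⁵ β, the claim follows from E ≥ 1. Otherwise choose K ≥ K₀, with K = Ω(d/log β), so that the dimension in Theorem 1 is at most d. Pad the points with zero coordinates, which leaves opt(**S**) unchanged. The assumed algorithm then decides K-clique in time N^{O(Eβ² log⁴ β)}. Therefore Eβ² log⁴ β = Ω(K) = Ω(d/log β). □

**Corollary 1** *Assume ETH. Algorithms whose exponents are bounded independently of d, one for each dimension, must have factors Ω(√d / log^{5/2} d).*

For constant β, Theorem 1 is a parameterized reduction from the clique problem. This gives a conclusion that does not need ETH.

**Corollary 2** *For every constant integer β ≥ 2, distinguishing opt(**S**) ≤ 2 from opt(**S**) > 2β is W[1]-hard with parameter d.*

## 5. Approaching the Lower Bound

We now show that a larger factor does buy a smaller exponent. In this section f(d) denotes any computable function of d.

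Let D_q be the set of vectors in {1, …, q}^d divided by qd. Its members have norm at most 1. For every nonzero u ∈ R^d:

(∗) at most a fraction 1/q of the vectors ω ∈ D_q satisfy |ω·u| < |u|/(2qd²).

To see this, vary only the coordinate of ω in which u is largest in absolute value. Successive values of ω·u differ by at least |u|/(qd²).

**Lemma 6** *Suppose that at most n points lie within distance 1 + μ of a given point c, and let t ≥ 1 be an integer. They can be covered by 2t unit balls, found in time f(d)·n^{1+d/t}, provided that*

- *μ ≤ n^{−2/t}/(192d⁴), if t < d; or*
- *μ ≤ 1/(192d⁴), if t ≥ d.*

**Proof.** Take c as the origin, and call a point *outer* if its norm is at least 1/2.

If t < d, let q = ⌊n^{1/t}⌋ + 1 and ν = 1/(4qd²). By (∗), some ω ∈ D_q has |ω·x| ≥ ν for all but a fraction 1/q of the outer points x. Find it by enumeration, and repeat on the exceptions. After t rounds no exception remains. If t ≥ d, use instead the d coordinate vectors, with ν = 1/(2d).

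In both cases 3μ ≤ ν². Place centers at ±νω for each chosen ω. Every outer point has squared distance at most (1+μ)² − 2ν² + ν² ≤ 1 from one of them. The other points are covered because ν ≤ 1/2. □

The shifting method of [HM85] partitions **S** among cubes of side f(d), at the cost of a factor of 2 in the sum of the optima. We may therefore work in one cube, where the optimum k is at most some k₀ = f(d).

Fix an optimal set of centers. By (∗) with q = k₀², some ω ∈ D_q satisfies

|ω·(γ − γ′)| ≥ |γ − γ′| / (2k₀²d²)  (1)

for all pairs of these centers. We try every k and every ω, and call ω·x the *height* of x.

Let B = ⌊β/32⌋ and θ = 1/(2000k₀³d⁶). For 1 ≤ r ≤ k₀, define

x_r = k₀ log(1/θ) + (2/B) log n if Br < d,  and x_r = k₀ log(1/θ) otherwise.

Put h_r = 2^{−⌈x_r/r⌉}.

The procedure below receives a set Q covered by a subset Γ of r optimal centers. A *guess* means trying every possibility and keeping the smallest valid cover obtained.

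**Cover(Q, r)**

1. Put h = h_r and η = h²/9. For each center of Γ, guess a grid point within η of it.
2. Guess a maximal subset of Γ with pairwise distances greater than η, called the *net*. For the grid point c of each net center, place unit balls at c ± hω. Remove the covered points from Q.
3. Guess the partition of Γ into *parts* obtained by sorting by height and cutting at every gap larger than 4h. Assign each remaining point to the part whose grid points come nearest to it in height.
4. For each part with more than r/4 centers, cover its assigned points by Lemma 6, with t = Br and with c one of the part's grid points. For each other part, call Cover on its assigned points and its number of centers.

**Theorem 3** *For every β ≥ 32, factor β can be achieved in time f(d)·n^{O(1 + (d/β) log(2 + d/β))}. On inputs with opt(**S**) ≤ 2, time f(d)·n^{O(1 + d/β)} suffices.*

**Proof.** We follow the correct guesses.

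*Correctness.* Let x ∈ Q be covered by γ ∈ Γ. The grid point c of some net center is within 2η of γ, so |x − c|² ≤ (1+2η)² ≤ 1 + h². If |ω·(x − c)| ≥ h, then x has squared distance at most 1 + h² − 2h² + h² = 1 from one of c ± hω.

A point that survives step 2 is therefore within h + 2η of γ in height. The center whose grid point is nearest to x in height is then within h + 4η of x, and so within 4h of γ, in height. Thus x is assigned to the part containing γ, and every part covers its assigned points.

By (1), each part has diameter at most 8k₀³d²h. So Lemma 6 applies in step 4 with μ = 9k₀³d²h, by the choice of θ and h_r.

*Number of balls.* Call a part *final* if it is handled by Lemma 6. A final part uses at most 2Br balls, which is less than 8B per center. The final parts partition the k optimal centers, so they use at most 8Bk balls in all.

The recursion tree has at most k leaves, namely the final parts. Fewer than k calls have two or more parts. At most k calls have a single part, since that part is final. So there are at most 3k parts over all calls.

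Now consider a nonfinal part with r′ ≤ r/4 centers. We have h_{r′} ≤ (2h)⁴, so the parts formed in its recursive call have diameter at most 128k₀³d²h⁴ < η. Its net centers from the current call therefore fall into different parts of the next call.

It follows that at most 3k net centers, counted over all calls, lie in nonfinal parts. At most k lie in final parts. Step 2 thus uses at most 8k balls in all. The total is at most 16Bk, and shifting raises the factor to at most 32B ≤ β.

*Running time.* A call tries at most f(d)·η^{−dr} guesses. This is at most f(d) when Br ≥ d, and at most f(d)·n^{4d/B} when Br < d. Since r falls by a factor of at least 4 at each level, only O(log(2 + d/B)) levels are of the second kind. Multiplying along a branch, and including the time for Lemma 6, gives the first bound.

If opt(**S**) ≤ 2, we need only try k ≤ 2. Every part is then final, so there is no recursion, which gives the second bound. □

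## 6. Conclusion

For Euclidean clustering, extra clusters are a much weaker resource than extra room. Any fixed enlargement of the balls permits near-linear time in each fixed dimension [FG88]. Without enlargement, and assuming ETH, the exponent must grow linearly with d for every constant factor, even when two clusters suffice.

For each constant β ≥ 32, again assuming ETH, the best exponent is Θ(d) on inputs covered by two balls, and lies between Ω(d) and O(d log d) on general inputs. We have not determined the dependence on β. With an exponent independent of d, Theorem 3 achieves factor εd for any fixed ε > 0 and all large d, while Corollary 1 excludes factors only up to about √d. Closing this gap remains open.
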